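\documentclass{amsart}

\usepackage{amssymb}
\numberwithin{equation}{section}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sine}{\mathrm{Sine}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Cor}[Theo]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}[Theo]{Remark}

\begin{document}

\title[Correlation kernels of higher order]{Correlation kernels of higher order and the threefold way}
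\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When $\beta$ is $1$, $2$ or $4$, the correlation functions of the $\Sine_\beta$ process of random matrix theory are determinants or Pfaffians built from a kernel of two points. It has been suggested that other values of $\beta$ call for kernels of more points, with hyperdeterminants or hyperpfaffians in place of determinants. We show that no such description exists. For every positive $\beta \notin \{1,2,4\}$, the correlation functions of order at least six, evaluated at the subsets of a variable finite set of points, are algebraically independent. If $\beta$ is also an integer, this holds from order two onwards. Consequently, the correlation functions are polynomials in kernels of a bounded number of points if and only if $\beta \in \{1,2,4\}$. The proof finds one obstruction at short distances, present when $\beta$ is not an integer, and another at long distances, present when $\beta$ is an integer but $4/\beta$ is not.
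\end{abstract}

\maketitle

\section{Introduction}

Much of the usefulness of determinantal and Pfaffian point processes comes from the fact that a kernel of two points encodes all of their correlation functions. Evans and Gottlieb \cite{EG} proposed a class of models in which the kernel $K$ depends on $2M$ points and the determinant gives way to Cayley's first hyperdeterminant
\begin{equation}\label{E:hyperdet}
\frac{1}{k!} \sum_{\sigma_1, \ldots, \sigma_{2M} \in \mathfrak{S}_k}
\prod_{m=1}^{2M} \epsilon(\sigma_m) \prod_{j=1}^k K(x_{\sigma_1(j)}, \ldots, x_{\sigma_{2M}(j)}),
\end{equation}
where $\epsilon$ is the sign character and some of the signs may be omitted.\footnote{We use only the shape of this expression. The consistency of marginals stated in \cite[Theorem 1.1]{EG} can fail for $M \ge 2$. In the notation used there, the one-point marginal of $p_L$ is $\prod_m L^{-1}\sum_\ell |\psi_{m\ell}|^2$, whereas $p_1 = L^{-1}\sum_\ell \prod_m |\psi_{m\ell}|^2$.} One would like to know whether kernels of higher order can describe the processes that have resisted kernels of order two.

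The leading candidates are the log-gases. For $\beta>0$, the circular $\beta$-ensemble is the random vector $(\theta_1, \ldots, \theta_n) \in (-\pi,\pi]^n$ with density proportional to
\[
\prod_{a<a'} |e^{\ii\theta_a} - e^{\ii\theta_{a'}}|^\beta .
\]
As $n \to \infty$, the point process $\{n\theta_a\}$ converges in distribution \cite{KS}. The limit is the $\Sine_\beta$ process of \cite{VV09}; see \cite{Nak, VV17}. Write $\rho_{k,n}$ and $\rho_k$ for the continuous $k$-point correlation functions of $\{n\theta_a\}$ and of $\Sine_\beta$. They are determinants when $\beta=2$ and Pfaffians when $\beta$ is $1$ or $4$ \cite{For}.

There are good reasons to hope for more. When $\beta = 2M$, the Cauchy--Binet expansion of \cite{EG} expresses $\prod_{i<j}(x_j-x_i)^\beta$ as a $2M$-way hyperdeterminant, and the corresponding partition functions are hyperdeterminants too \cite{LT}. When $\beta$ is a perfect square the partition functions are hyperpfaffians, and this led Sinclair \cite[Section 3]{Sin10} to raise the possibility of hyperpfaffian correlations. For even squares, Sinclair and Wells \cite{SW} wrote the correlation functions in terms of hyperpfaffians whose size grows with $n$. The passage from these to a kernel is posed as an open problem in \cite[Section 4.1]{SW} and \cite[Section 9.5]{Sin26}.

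Formulas of other kinds are available. There are multiple integrals for even $\beta$ \cite[Chapter 13]{For}, stochastic representations for all $\beta$ \cite{QV, AN}, and an expression for $\rho_2$ in terms of Bessel functions when $\beta=6$ \cite{Q6}. None of these decides whether a kernel exists.

A kernel forces the correlation functions to satisfy polynomial identities. Those for determinants are studied in \cite{HS}, and they are used in \cite{GP} to prove that certain processes are not determinantal. To exclude every kernel and every replacement for the determinant, we have to exclude every identity. Put $[N] = \{1, \ldots, N\}$ and $W_N = \{x \in \bR^N : x_1 < \cdots < x_N\}$, and for $S \subseteq [N]$ write $x_S = (x_j)_{j \in S}$.

\begin{Theo}\label{T:main}
Suppose that $\beta>0$ and $\beta \notin \{1,2,4\}$. Set $k_0 = 2$ if $\beta$ is an integer and $k_0=6$ otherwise. Then, for every $N$, the functions
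\[
W_N \ni x \mapsto \rho_{|S|}(x_S), \qquad S \subseteq [N], \quad |S| \ge k_0,
\]
are algebraically independent over $\bC$.
\end{Theo}

By a \emph{kernel formula} in $k$ variables we mean an expression
\begin{equation}\label{E:formula}
P\big(K_1(x_{T_1}), \ldots, K_r(x_{T_r})\big),
\end{equation}
where $P$ is a polynomial and $T_1, \ldots, T_r$ are proper subsets of $[k]$. The $K_i$ are arbitrary complex-valued functions, with no symmetry, positivity or regularity assumed. For $k>2M$, any constant multiple of \eqref{E:hyperdet} is a kernel formula. So is any immanant, $\alpha$-permanent or hyperpfaffian whose entries each involve fewer than $k$ of the points.

\begin{Cor}\label{C:kernel}
Suppose that $\beta$ and $k_0$ are as in Theorem~\ref{T:main} and that $k \ge k_0$.
\begin{enumerate}
\item[(a)] The function $\rho_k$ does not agree almost everywhere on $W_k$ with any kernel formula.
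\item[(b)] Given $P$ and $T_1, \ldots, T_r$, there is an $n_0$ such that for $n \ge n_0$ no choice of $K_1, \ldots, K_r$ makes \eqref{E:formula} agree almost everywhere on $W_k \cap (-\pi n, \pi n)^k$ with $\rho_{k,n}$.
\end{enumerate}
\end{Cor}

Thus the correlation functions of $\Sine_\beta$ are polynomials in functions of a bounded number of points exactly when $\beta \in \{1,2,4\}$. In particular, for $\beta = 2M \ge 6$ no $2M$-way hyperdeterminant gives even the $(2M+1)$-point function. Part (b) rules out hyperpfaffian kernels of fixed order for the circular ensembles with $\beta = 9, 16, 25, \ldots$ and $n$ large.

The three classical values appear in the proof as the positive solutions of
\[
e^{2\pi\ii\beta} = e^{8\pi\ii/\beta} = 1 .
\]
After some preliminaries in Section~\ref{S:circular}, we show in Section~\ref{S:short} that the expansion of $\rho_k$ at short distances contains a hypergeometric integral. If $e^{2\pi\ii\beta} \ne 1$ and $k \ge 6$, this integral has an infinite orbit under braids that become trivial when any one strand is removed. Functions of fewer variables cannot detect such braids, and Section~\ref{S:noninteger} deduces the theorem for non-integer $\beta$. For integer $\beta$ there is no branching to exploit. In its place we use the Stokes phenomenon at long distances, which is governed by $e^{4\pi\ii/\beta}$. Sections~\ref{S:contour} and~\ref{S:even} treat even $\beta$, and Section~\ref{S:odd} reduces odd $\beta$ to the same calculation. The corollary is proved in Section~\ref{S:kernels}.

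\section{The circular ensemble and its limit}\label{S:circular}

The facts in this section are known (compare \cite{AN}), but short proofs are included. Put $\lambda = \beta/2$, $s(\theta) = 2\sin(\theta/2)$ and $\Delta(x) = \prod_{i<j}(x_j-x_i)$. We will use the Morris integral \cite[Chapter 4]{For}: for $A,B \ge 0$ and $\gamma>0$,
\begin{equation}\label{E:morris}
\begin{split}
&\int_{(-\pi,\pi]^m} \prod_a (1-e^{\ii\theta_a})^A (1-e^{-\ii\theta_a})^B \prod_{a<a'} |s(\theta_{a'}-\theta_a)|^{2\gamma} \, \frac{d\theta}{(2\pi)^m} \\
&\qquad = \prod_{j=0}^{m-1} \frac{\Gamma(1+A+B+j\gamma)\,\Gamma(1+(j+1)\gamma)}{\Gamma(1+A+j\gamma)\,\Gamma(1+B+j\gamma)\,\Gamma(1+\gamma)} .
\end{split}
\end{equation}
For a vector of positive exponents $\bp = (p_1, \ldots, p_k)$ with sum $p$, set
\[
Z_n(\bp;\phi) := \int_{(-\pi,\pi]^n} \prod_{a<a'} |s(\theta_{a'}-\theta_a)|^\beta \prod_{a,j} |s(\theta_a-\phi_j)|^{p_j} \, d\theta .
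\]
Write $Z_n(p)$ for its value at $\phi=0$, allowing $p=0$. Let $f_n(z) := \prod_a s(\theta_a - z/n)$, a random entire function with real zeros, and define
\[
G_{\bp,n}(x) := \frac{Z_n(\bp;x/n)}{Z_n(p)} = \frac{\bE \prod_j |f_n(x_j)|^{p_j}}{\bE |f_n(0)|^p} .
\]
This function is unchanged by a common translation of its arguments.

\begin{Lem}\label{L:limit}
\begin{enumerate}
\item[(a)] For $p \ge 0$, the ratio $n^{-p} Z_{n-1}(p+\beta)/Z_n(p)$ converges to a limit $\kappa(p) \in (0,\infty)$.
\item[(b)] For $p,R>0$ there is a constant $C$, independent of $n$, such that $\bE \sup_{|z| \le R} |f_n(z)|^p \le C\, \bE|f_n(0)|^p$.
\item[(c)] If the $p_j$ are positive integer multiples of $\beta$, then $G_{\bp,n}$ converges locally uniformly to a function $G_\bp$. Moreover, $\rho_{k,n} \to \rho_k$ locally uniformly, and $\rho_k$ is a positive multiple of $|\Delta|^\beta G_{(\beta,\ldots,\beta)}$.
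\end{enumerate}
\end{Lem}

\begin{proof}
By \eqref{E:morris}, $Z_{n-1}(p+\beta)/Z_n(p)$ telescopes to a positive constant times $\Gamma(1+p+n\lambda)/\Gamma(1+n\lambda)$. This gives (a).

We have $|f_n(z)| = e^{\im z/2} \prod_a |e^{\ii z/n} - e^{\ii\theta_a}|$. The mean of a subharmonic function over a circle increases with the radius. Rotation invariance therefore gives $\bE|f_n(z)|^p \le e^{p|\im z|/2}\, \bE|f_n(0)|^p$ for $\im z \ge 0$, and hence for all $z$ by conjugation. Part (b) follows from the sub-mean value inequality for $|f_n|^p$.

By (b) and Cauchy's estimates, the $G_{\bp,n}$ are locally bounded and equicontinuous. Also,
\[
\rho_{k,n}(x) = \frac{n!}{(n-k)!\,n^k} \frac{Z_{n-k}(k\beta)}{Z_n(0)} \prod_{i<j} \Big|s\Big(\frac{x_j-x_i}{n}\Big)\Big|^\beta \, G_{(\beta,\ldots,\beta),n-k}\Big(\frac{n-k}{n}x\Big),
\]
and the factor in front of $G$ tends to a positive multiple of $|\Delta(x)|^\beta$ by (a). Hence the number of points in a bounded set has moments of all orders bounded in $n$, and convergence in distribution implies convergence of the correlation measures. This identifies every subsequential limit and proves (c) for $\bp = (\beta,\ldots,\beta)$. Repeating arguments gives the other $\bp$.
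\end{proof}

\section{A short-distance expansion}\label{S:short}

The next result isolates the effect of one particle that joins a cluster of $k$ points. For $k\beta<1$ it is contained in the work of Fang \cite{Fang}, whose proof also singles out one particle. For larger $k$ the term we need lies beneath a Taylor polynomial.

\begin{Prop}\label{P:short}
Fix $k \ge 1$, put $p = k\beta$, and fix an integer $J>p+1$. There are polynomials $A_\eps$ of degree less than $J$ such that, for $x \in (-\frac12,\frac12)^k$,
\[
G_{(\beta,\ldots,\beta)}(\eps x) = A_\eps(x) + \kappa(p)\, \eps^{p+1} \big(I_k(x) + o(1)\big), \qquad \eps \downarrow 0 .
\]
Here
\[
I_k(x) = \int_{-1}^1 \prod_{j=1}^k |\tau-x_j|^\beta \, d\tau + h_k(x),
\]
and $h_k$ is symmetric and holomorphic on the unit polydisc.
\end{Prop}

\begin{proof}
Let $F$ be a real entire function with real zeros. If $F$ has a zero in $(-1,1)$, put $\cR[F](x) = \prod_j |F(x_j)|^\beta$. Otherwise, let $\cR[F](x)$ be this product minus its Taylor polynomial of degree $J-1$ at $x=0$. Cauchy's estimates give
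\begin{equation}\label{E:remainder}
|\cR[F](x)| \le C R^{-J} \sup_{|z| \le R} |F(z)|^p
\end{equation}
when $R=1$, and also when $R>1$ and $F$ has no zero in $(-R,R)$. Define
\[
I_k(x) := \int_\bR \cR[\tau - \cdot\,](x) \, d\tau .
\]
The range $|\tau| \ge 1$ contributes a symmetric holomorphic function, so $I_k$ has the stated form.

Write $\|f\| = \sup_{|z| \le 1}|f(z)|$. The function $G_{(\beta,\ldots,\beta),n}(\eps x)$ is the sum of
\begin{equation}\label{E:ER}
\bE\, \cR[f_n(\eps\,\cdot)](x) \big/ \bE|f_n(0)|^p
\end{equation}
and a polynomial of degree less than $J$. For fixed $\eps$, the coefficients of the polynomial are bounded in $n$ by Lemma~\ref{L:limit}(b), and we let $A_\eps$ be a subsequential limit. It remains to estimate \eqref{E:ER} uniformly in $n$.

By \eqref{E:remainder} with $R = 1/\eps$, the event that $f_n$ has no zero in $(-1,1)$ contributes $O(\eps^J)$. On the complementary event, symmetry lets us assume, at the cost of a factor $n$, that the zero nearest the origin is $n\theta_n = \eps\tau$. Put
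\[
g(z) = \prod_{a<n} s(\theta_a - z/n), \qquad F_\tau(z) = \frac{n}{\eps}\, s\Big(\frac{\eps(\tau-z)}{n}\Big)\, g(\eps z),
\]
so that $f_n(\eps z) = (\eps/n) F_\tau(z)$. The contribution of this event to \eqref{E:ER} is exactly
\[
\eps^{p+1}\, \frac{Z_{n-1}(p+\beta)}{n^p Z_n(p)} \, \frac{\bE\, \Lambda(g)}{\bE|g(0)|^{p+\beta}},
\]
where the expectations refer to the ensemble with $n-1$ points and
\[
\Lambda(g) := \int_{|\tau|<1/\eps} \mathbf{1}\{g \text{ has no zero in } (-\eps|\tau|, \eps|\tau|)\}\, |g(\eps\tau)|^\beta \, \cR[F_\tau](x) \, d\tau .
\]

We claim that
\[
\Lambda(g) = |g(0)|^{p+\beta} I_k(x) + o(1)\, \|g\|^{p+\beta}
\]
as $\eps \downarrow 0$, uniformly in $n$ and $g$. By homogeneity, it is enough to consider sequences along which $\|g\|=1$ and $g(0)$ converges to some $g_0$. Then $g(\eps z) \to g_0$ and $F_\tau(z) \to g_0(\tau-z)$ locally uniformly in $z$. By \eqref{E:remainder} with $R = \max(1,|\tau|)$, the integrand is bounded by $C R^{p-J}$, which is integrable. If $g_0 \ne 0$, the integrand converges to $|g_0|^{p+\beta} \cR[\tau-\cdot\,](x)$ for $|\tau| \ne 1$. If $g_0=0$, it converges to zero because of the factor $|g(\eps\tau)|^\beta$. This proves the claim, and Lemma~\ref{L:limit} completes the proof.
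\end{proof}

\section{Proof of Theorem \ref{T:main} when $\beta$ is not an integer}\label{S:noninteger}

Suppose that a non-zero polynomial $P$ in indeterminates $\Xi_S$, $|S| \ge 6$, vanishes at $\Xi_S = \rho_{|S|}(x_S)$ for all $x \in W_N$. We work on $W_N \cap (-\frac12,\frac12)^N$. By Proposition~\ref{P:short},
\[
\rho_{|S|}(\eps x_S) = \Delta(x_S)^\beta \Big( a_{S,\eps}(x) + b_{S,\eps} \big(I_{|S|}(x_S) + o(1)\big) \Big),
\]
where the $a_{S,\eps}$ are polynomials of bounded degree and the $b_{S,\eps}$ are positive constants. Substitute $\Delta(x_S)^\beta (a_{S,\eps}(x) + b_{S,\eps} \Xi_S)$ for $\Xi_S$ in $P$. The result is a non-zero function of $(x,\Xi)$ in a finite-dimensional space that does not depend on $\eps$. Normalize it and pass to a subsequential limit. We find that the $I_{|S|}(x_S)$, $|S| \ge 6$, are algebraically dependent over the field generated by the $x_j$ and the $(x_j-x_i)^\beta$. The rest of the section shows that this is impossible.

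\subsection*{Monodromy}
For $T \subseteq [N]$, list the coordinates of $x_T$ as $y_1 < \cdots < y_m$. Put $y_0=-1$, $y_{m+1}=1$ and
\[
u_j := \int_{y_j}^{y_{j+1}} \prod_{i=1}^m |\tau-y_i|^\beta \, d\tau, \qquad 0 \le j \le m .
\]
Let $E_T$ be the linear span of the $u_j$, the function $h_m(x_T)$, the $y_j$ and the $(y_j-y_i)^\beta$, $1 \le i<j \le m$. Then $I_m(x_T) = h_m + u_0 + \cdots + u_m$ belongs to $E_T$.

Put $\omega = e^{\pi\ii\beta}$, so that $\omega^2 \ne 1$. Exchange $y_j$ and $y_{j+1}$ by a counterclockwise half turn, dragging the paths of integration along. Analytic continuation takes $u_j$ to $-\omega^2 u_j$ and $u_{j\pm1}$ to $u_{j\pm1} + \omega u_j$, and it fixes the other $u_i$. (This is the Burau representation.) A full turn therefore acts by
\begin{equation}\label{E:burau}
u_j \mapsto \omega^4 u_j, \qquad u_{j\pm1} \mapsto u_{j\pm1} + \omega(1-\omega^2) u_j, \qquad u_i \mapsto u_i \quad (|i-j| \ge 2).
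\end{equation}

Choose a minimal dependent subfamily of the $I_{|S|}(x_S)$, and in it a set $S$ of the largest size $k \ge 6$. Then $I := I_k(x_S)$ is algebraic over the field generated by the $E_T$ with $T \not\supseteq S$. Using half turns, move the points of $S$ to the left of all the others without exchanging any two of them. This leaves $I$ unchanged and carries each $E_T$ to the corresponding space for the new ordering. After relabeling, we may thus assume that $S=[k]$.

For $1 \le j<k$, let $\gamma_j$ be the automorphism of the field generated by all the $E_T$ that is induced by a full turn of $x_j$ and $x_{j+1}$. It preserves each $E_T$, and it acts trivially on $E_T$ unless $j,j+1 \in T$. For $2 \le j \le k$, let $\cG_j$ be the group generated by $\gamma_1, \ldots, \gamma_{j-1}$. Let $\cB_j$ be the normal subgroup of $\cG_j$ that acts trivially on every $E_T$ with $T \not\supseteq [j]$. By what we have shown, \emph{the orbit of $I$ under $\cB_k$ is finite}.

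From now on $u_0, \ldots, u_k$ refer to $T=[k]$. The functions $u_0, \ldots, u_{k-1}$ are linearly independent. Indeed, when they are continued to large real $x_k$, the last has order $x_k^{k\beta+1}$ and the others have order $x_k^\beta$, so a linear relation cannot involve $u_{k-1}$. If $r<k-1$ were the largest index in a relation, applying $\gamma_{r+1}-1$ would give $u_{r+1}=0$.

By \eqref{E:burau},
\[
(\gamma_1-1) I = (\omega^2-1)(\omega-1)^2 u_1 \ne 0 .
\]
It follows that $V := \spn(I, u_1, \ldots, u_{k-1})$ is the smallest $\cG_k$-invariant space containing $I$.

\begin{Lem}\label{L:base}
For some $j_0 \le 6$, the image of $\cB_{j_0}$ in $GL(V)$ is infinite.
\end{Lem}

\begin{proof}
We first check that $\cG_6$ has infinite image, by the usual argument with Hermitian forms (see, for example, \cite{McM}). If $\omega$ is not a root of unity, or if $\omega^2=-1$, then $\gamma_1$ already has infinite order on $V$. Otherwise, suppose that the matrices of $\gamma_1, \ldots, \gamma_5$ on $\spn(u_1, \ldots, u_5)$ generate a finite group. This property survives when $\omega$ is replaced by a Galois conjugate. The average of the conjugates of $\omega^2$ is at most $\frac12$, so we may assume that $\re \omega^2 \le \frac12$. For an invariant inner product,
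\[
\gamma_j v = v + (\omega^4-1) \frac{\langle v,u_j \rangle}{\langle u_j,u_j \rangle} u_j .
\]
Comparison with \eqref{E:burau} shows that the Gram matrix of $u_1, \ldots, u_5$ is a positive multiple of the tridiagonal matrix with diagonal entries $1$ and off-diagonal entries $g = -1/(\omega+\bar\omega)$. The least eigenvalue of this matrix is $1-\sqrt3\,|g|$. But $g^2 = 1/(2+2\re\omega^2) \ge \frac13$, a contradiction.

Let $j_0$ be the least $j$ for which $\cG_j$ has infinite image in $GL(V)$. It suffices to show that $\cB_{j_0}$ has finite index in $\cG_{j_0}$. If $j_0=2$, the two groups are equal. If $j_0>2$, then $\omega$ is a root of unity, so the $(x_j-x_i)^\beta$ have finite orbits. For $j<j_0$, the group $\cG_j$ fixes $h_k$ and $u_k$ and is finite on $V$, so it is finite on $\spn(u_0, \ldots, u_j)$. By linear independence, the matrices \eqref{E:burau} belonging to $j$ consecutive points generate a finite group.

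Now take $T \not\supseteq [j_0]$. The set $T \cap [j_0]$ splits into runs of consecutive integers, each of length less than $j_0$. The turns within a run generate a finite group on $E_T$, and turns in different runs commute. Hence $\cG_{j_0}$ acts on $E_T$ through a finite group. There are only finitely many $T$, and the lemma follows.
\end{proof}

\subsection*{Adding one point at a time}
Let $\fb_j$ be the Lie algebra of the Zariski closure of the image of $\cB_j$ in $GL(V)$. Then $\fb_{j_0} \ne 0$. We show that $\fb_j \ne 0$ implies $\fb_{j+1} \ne 0$ when $j<k$.

If $g \in \cB_j$ and $T \not\supseteq [j+1]$, then at least one of $g$ and $\gamma_j$ acts trivially on $E_T$. Thus $\gamma_j g \gamma_j^{-1} g^{-1} \in \cB_{j+1}$. Passing to Zariski closures and differentiating gives
\[
X' := \gamma_j X \gamma_j^{-1} - X \in \fb_{j+1} \qquad \text{for } X \in \fb_j .
\]
The span of $\fb_j V$ is a non-zero $\cG_j$-invariant subspace of $\spn(u_1, \ldots, u_{j-1})$. The largest index $r$ occurring in it must be $j-1$, since otherwise $\gamma_{r+1}-1$ would produce $u_{r+1}$. Choose $X \in \fb_j$ and $v \in V$ so that $Xv$ involves $u_{j-1}$. Then $X'\gamma_j v = \gamma_j X v - X\gamma_j v$ involves $u_j$, and so $X' \ne 0$.

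Therefore $\fb_k \ne 0$. The common kernel of $\fb_k$ is a proper $\cG_k$-invariant subspace of $V$, so it does not contain $I$. However, $\fb_k$ annihilates every vector with a finite $\cB_k$-orbit. This contradiction proves Theorem~\ref{T:main} for $\beta \notin \bZ$.

\section{A contour integral expansion}\label{S:contour}

\medskip
{\bf Note: In this section and the next two, $\beta$ is a positive integer other than $1$, $2$ and $4$.}
\medskip

Put $c = 2/\beta$ and $\zeta = e^{2\pi\ii c}$, and let $\ell$ be the multiplicative order of $\zeta$. Thus $\ell = \beta/2$ for even $\beta$ and $\ell=\beta$ for odd $\beta$. In both cases $\ell \ge 3$, and $b := 2\ell c$ is an integer. We study
\[
H_k := G_{(2\ell, \ldots, 2\ell)} \qquad (k \text{ arguments})
\]
by means of the integrand
\[
\Phi(t;x) := \prod_a e^{\ii t_a} \prod_{a,j} (t_a-x_j)^{-b} \prod_{a<a'} (t_{a'}-t_a)^{2c} .
\]
Consider disjoint oriented curves $\cC_1, \ldots, \cC_r$ whose ends go to infinity in the upper half-plane. Write $[\cC_1^{m_1} \cdots \cC_r^{m_r}]$ for the integral of $\Phi$ in which the first $m_1$ variables lie in order along $\cC_1$, the next $m_2$ lie in order along $\cC_2$, and so on. We take principal branches when the real parts of the variables are non-decreasing. Since $\Phi$ vanishes where two variables meet, Stokes' theorem allows us to deform the curves by any isotopy that avoids the poles and keeps the decay of $e^{\ii t}$, with the branch followed continuously.

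The next lemma is a form of the duality between $\beta$ and $4/\beta$ \cite[Chapter 13]{For}. The expression of the average as a rectangular Jack polynomial is from \cite{Mat}.

\begin{Lem}\label{L:dual}
Let $\cC$ be the curve $u + \ii(|u|-R)$, $u \in \bR$, with $R$ large enough that it passes below the $x_j$.
\begin{enumerate}
\item[(a)] There is a constant $C_k \ne 0$ such that $H_k(x) = C_k\, e^{-\ii\ell(x_1+\cdots+x_k)} [\cC^{k\ell}]$. In particular, $H_k$ extends to a symmetric entire function.
\item[(b)] If $k=1$, $x_1=0$ and $0 \le m \le 2\ell$, then $[\cC^m] \ne 0$.
\end{enumerate}
\end{Lem}

\begin{proof}
For real $x$ and $m \ge 1$, define
\[
\Psi_n(x) := \int \prod_{a=1}^m e^{\ii t_a} \prod_{a,j} \big(1-e^{\ii(x_j-t_a)/n}\big)^{-b} \prod_{a<a'} s\Big(\frac{t_{a'}-t_a}{n}\Big)^{2c} \prod_a \frac{dt_a}{n},
\]
with $t_1, \ldots, t_m$ in order on the segment $\im t = -R$, $|\re t| \le \pi n$. The integrand is invariant under $(t_1, \ldots, t_m) \mapsto (t_2, \ldots, t_m, t_1+2\pi n)$. We may therefore bend the segment into the part of $\cC$ with $|u| \le \pi n$, because the boundary terms at the two ends cancel. On that curve $|e^{\ii t}| = e^{R-|u|}$, the factors $n(1-e^{\ii(x_j-t)/n})$ are bounded away from zero, and $n|s((t'-t)/n)| \le C|t'-t|$. By dominated convergence,
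\begin{equation}\label{E:Psi}
n^{-\nu} \Psi_n(x) \to \ii^{-mkb}\, [\cC^m], \qquad \nu := m(kb-1) - cm(m-1).
\end{equation}

With $w_a = e^{-\ii t_a/n}$, the quantity $\Psi_n$ is an integral over a torus. The value $\Psi_n(0)$ is a polynomial in $kb$, and so it can be read off from \eqref{E:morris} with $B=n$ and $A+B=-kb$. Up to a non-zero constant independent of $n$, it is
\[
\prod_{j=0}^{m-1} \frac{\Gamma(kb-jc+n)}{\Gamma(kb-jc)\,\Gamma(1+jc+n)} \sim n^\nu \prod_{j=0}^{m-1} \frac{1}{\Gamma(kb-jc)} .
\]
Thus $[\cC^m] \ne 0$ at $x=0$ whenever $m \le 2k\ell$. This proves (b).

For (a), take $m=k\ell$. We use the following properties of the Jack polynomials $P^{(\alpha)}_\mu$ \cite[Chapter VI]{Mac}. In $r$ variables, they are orthogonal on the torus for the weight $|\Delta(w)|^{2/\alpha}$, and $P^{(\alpha)}_{(d^r)}(w) = (w_1 \cdots w_r)^d$. Also,
\[
\begin{split}
\prod_{a,l} (1+w_a y_l) &= \sum_\mu P^{(\alpha)}_\mu(w) P^{(1/\alpha)}_{\mu'}(y), \\
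\prod_{a,l} (1-w_a y_l)^{-1/\alpha} &= \sum_\mu b_\mu P^{(\alpha)}_\mu(w) P^{(\alpha)}_\mu(y),
\end{split}
\]
where $\mu'$ is the conjugate partition and $b_\mu>0$. Let $y$ consist of the numbers $e^{\ii x_j/n}$, each repeated $2\ell$ times. Then
\[
\prod_j |f_n(x_j)|^{2\ell} = \pm\, e^{-\ii\ell\sum_j x_j} \prod_{a=1}^n e^{\ii m\theta_a} \prod_{a,l} (1-e^{-\ii\theta_a} y_l) .
\]
The first expansion, with $\alpha=c$, shows that the expectation of the left side is $\pm e^{-\ii\ell\sum_j x_j} P^{(1/c)}_{(n^m)}(y)$. The second, with $\alpha=1/c$, shows that $\Psi_n(x)$ is a constant multiple of $P^{(1/c)}_{(n^m)}(y)$. Hence
\[
G_{(2\ell,\ldots,2\ell),n}(x) = e^{-\ii\ell\sum_j x_j}\, \Psi_n(x)/\Psi_n(0),
\]
and (a) follows from \eqref{E:Psi}.
\end{proof}

Let $\Omega = \{x \in \bC^N : \re x_1 < \cdots < \re x_N\}$. For $x \in \Omega$, let $\cC_j$ be a narrow hairpin that descends vertically from $\ii\infty$, passes counterclockwise around $x_j$, and returns. For $T \subseteq [N]$ and $m = (m_j)_{j \in T}$ with $m_j \ge 0$ and $\sum_j m_j = \ell|T|$, put
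\[
Y_{T,m}(x) := C_{|T|}\, e^{-\ii\ell\sum_{j \in T} x_j} \Big[\prod_{j \in T} \cC_j^{m_j}\Big],
\]
where the integrand is $\Phi(t;x_T)$ and the hairpins are taken from left to right. Pushing $\cC$ upwards between the poles gives
\begin{equation}\label{E:split}
H_{|T|}(x_T) = \sum_m Y_{T,m}(x) .
\end{equation}
Let $\cA$ be the algebra of holomorphic functions on $\Omega$ generated by the $x_j$ and the $Y_{T,m}$. Write $e_1, \ldots, e_N$ for the standard basis of $\bZ^N$.

\begin{Lem}\label{L:graded}
The algebra $\cA$ has a $\bZ^N$-grading in which $x_j$ has degree $0$ and $Y_{T,m}$ has degree $\sum_{j \in T}(m_j-\ell)e_j$. Moreover, $Y_{T,m} \ne 0$ if $m_j \le 2\ell$ for all $j \in T$.
\end{Lem}

\begin{proof}
Fix $\xi \in W_N$, put $x = r\xi$, and write each variable on $\cC_j$ as $r\xi_j + \tau$. Then $Y_{T,m}(r\xi) = e^{\ii r\langle\mu,\xi\rangle} y(r)$, where $\mu$ is the proposed degree. Here $y(r)$ is an integral over fixed hairpins in the variables $\tau$, and $r$ enters only through powers of $\tau + r(\xi_j-\xi_i)$ and $\tau'-\tau+r(\xi_j-\xi_i)$. As $r \to +\infty$, dominated convergence shows that $y(r)$, divided by a suitable power of $r$, tends to a non-zero multiple of a product of the integrals in Lemma~\ref{L:dual}(b). This proves the second assertion.

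For complex $r$ with $\re r \ge 1$, rotate the hairpins in the variables $\tau$ through the angle $\frac12 \arg r$. If they are narrow enough, their translates by the $r\xi_j$ stay uniformly separated, and $e^{\ii\tau}$ still decays exponentially along them. So $y$ is holomorphic and polynomially bounded on $\re r \ge 1$.

Suppose now that $\sum_\mu F_\mu = 0$, where $F_\mu$ is a linear combination of monomials of degree $\mu$ in the generators. Choose $\xi$ so that the numbers $\langle\mu,\xi\rangle$ are distinct. Then
\[
\sum_\mu e^{\ii r\langle\mu,\xi\rangle} y_\mu(r) = 0, \qquad \re r \ge 1,
\]
with each $y_\mu$ holomorphic and polynomially bounded. The $y_\mu$ with the least exponent must decay exponentially along $1+\ii\bR_+$. It therefore vanishes, because a non-zero bounded holomorphic function on a half-plane has a Poisson-integrable log-modulus on the boundary. By induction all the $y_\mu$ vanish. Thus each $F_\mu$ vanishes on a dense subset of $W_N$, and hence on $\Omega$.
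\end{proof}

Next we examine what happens when two hairpins pass each other. The contour manipulation is of the kind used in \cite{FW} to produce quantum group actions. The use of a grading to extract derivations is modeled on the exponential torus and Stokes automorphisms of differential Galois theory \cite{PS}.

\begin{Lem}\label{L:stokes}
For $1 \le j<N$ there is a derivation $X_j$ of $\cA$ with the following properties. It annihilates the $x_i$, and it annihilates $Y_{T,m}$ unless $j,j+1 \in T$ and $m_j \ge 1$. In the remaining case, $X_j Y_{T,m}$ is a constant times $Y_{T,m-e_j+e_{j+1}}$, and the constant is non-zero if and only if neither $m_j-1$ nor $m_{j+1}+1$ is divisible by $\ell$.
\end{Lem}

\begin{proof}
Define $\Omega'$, $\cC_i'$, $Y'_{T,m}$ and $\cA'$ as above, but for the ordering in which $\re x_j$ and $\re x_{j+1}$ are interchanged. Let $\sigma$ denote analytic continuation from $\Omega$ to $\Omega'$ as $x_j$ passes below $x_{j+1}$. If $T$ does not contain both $j$ and $j+1$, then $\sigma Y_{T,m} = Y'_{T,m}$. Otherwise, with $\alpha = e_{j+1}-e_j$, we claim that
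\begin{equation}\label{E:wall}
\sigma Y_{T,m} = \sum_{r=0}^{m_j} d_r(m)\, Y'_{T,m+r\alpha}
\end{equation}
for constants $d_r(m)$ that satisfy $|d_0(m)|=1$ and, when $m_j \ge 1$,
\begin{equation}\label{E:d1}
|d_1(m)| = |1-\zeta^{m_j-1}| \, |1+\zeta+\cdots+\zeta^{m_{j+1}}| .
\end{equation}

Think of $\cC_j$ as the two banks of a cut from $x_j$ to $\ii\infty$. After the move, the cut may be arranged to rise from $x_j$ to a great height, turn left and descend, pass underneath $\cC'_{j+1}$, and rise to $\ii\infty$ on the left of $\cC'_{j+1}$. The contribution of the high turn vanishes as its height tends to infinity. The contour $\cC_j$ then falls into three consecutive pieces:
\begin{itemize}
\item a copy $L_1$ of $\cC'_{j+1}$ that lies just outside it,
\item the new hairpin $\cC'_j$,
\item a copy $L_2$ of $\cC'_{j+1}$, with the opposite orientation, that lies between $L_1$ and $\cC'_{j+1}$.
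\end{itemize}
Suppose that $r$ of the $m_j$ variables lie on $L_1 \cup L_2$. Since $c>0$, we may collapse $L_1$ and $L_2$ onto $\cC'_{j+1}$ and split the integral according to the order of the variables there. On each piece the branch of $\Phi$ is a constant of modulus one times the principal branch. This gives \eqref{E:wall} and $|d_0(m)|=1$.

For $r=1$, compare a variable $t$ on $L_1$ with one at the facing point of $L_2$. In the first case $t$ precedes the other $m_j-1$ variables of $\cC_j$, and in the second it follows them. When the cut is straight, the difference ``later minus earlier'' between $t$ and any one of these variables has argument $-\pi/2$ in the first case and $\pi/2$ in the second. The discrepancy of $\pi$ persists as the cut is bent. All other factors of $\Phi$ agree on the two banks, because $b$ is an integer. Hence the two terms add up to $1-\zeta^{m_j-1}$ times the first. Finally, $t$ can occupy $m_{j+1}+1$ positions among the variables on $\cC'_{j+1}$. Each time it passes one of them on the outside, the branch relative to the principal one gains a factor $e^{2\pi\ii c} = \zeta$. This proves \eqref{E:d1}.

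The system \eqref{E:wall} is triangular with invertible diagonal, so $\sigma : \cA \to \cA'$ is an isomorphism and its inverse has the same triangular form. By Lemma~\ref{L:graded} we may write $\sigma = \sigma_0 + \sigma_1 + \cdots$, where $\sigma_r$ raises degrees by $r\alpha$. Comparing degrees shows that $\sigma_0$ is an algebra isomorphism and that
\[
\sigma_1(FF') = \sigma_1(F)\sigma_0(F') + \sigma_0(F)\sigma_1(F') .
\]
Take $X_j = \sigma_0^{-1}\sigma_1$.
\end{proof}

\section{Proof of Theorem \ref{T:main} when $\beta$ is even}\label{S:even}

For even $\beta$, the function $\rho_k$ is a constant multiple of $\Delta^\beta H_k$. The theorem is then a consequence of the following result, which holds for both parities.

\begin{Prop}\label{P:H}
For every $N$, the entire functions $H_{|S|}(x_S)$, $S \subseteq [N]$, $|S| \ge 2$, are algebraically independent over $\bC(x_1, \ldots, x_N)$.
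\end{Prop}

\begin{proof}
Suppose not. Take a set $S$ of the largest size $k$ in a minimal dependent subfamily. As the functions are entire and symmetric, we may permute the variables so that $S=[k]$. Then $H_k(x_S)$ is algebraic over the field generated by the $x_j$ and the $H_{|T|}(x_T)$ with $T \not\supseteq [k]$. Consider the derivation
\[
D := [X_{k-1}, [X_{k-2}, \ldots, [X_2,X_1] \cdots ]],
\]
which is $X_1$ when $k=2$. For each $T$, the span of the $Y_{T,m}$ is preserved by all the $X_j$. If $T \not\supseteq [k]$, it is annihilated by one of $X_1, \ldots, X_{k-1}$, and hence by $D$. By \eqref{E:split}, $D$ annihilates the field just described. It must therefore annihilate $H_k(x_S)$. Since $D$ is homogeneous, Lemma~\ref{L:graded} gives $D Y_{[k],m} = 0$ for every $m$.

Choose $m_1=\ell$, let $m_2, \ldots, m_{k-1}$ be alternately $\ell-1, \ell+1, \ldots$, and choose $m_k \in \{\ell,\ell+1\}$ to make the sum $k\ell$. When $D$ is expanded it has $2^{k-2}$ terms. There is one for each way of deciding, for $1<j<k$, whether $X_j$ acts before or after $X_{j-1}$. The derivation $X_{j-1}$ raises $m_j$ and the derivation $X_j$ lowers it. By Lemma~\ref{L:stokes}, a term survives exactly when no step moves a coordinate to a multiple of $\ell$.

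The end coordinates move to $\ell-1$ and to $\ell+1$ or $\ell+2$, which is allowed since $\ell \ge 3$. For a middle coordinate $m_j = \ell\pm1$, one order of the two steps passes through $\ell$ and is forbidden. The other passes through $\ell\pm2$ and is allowed, again since $\ell \ge 3$. Exactly one term survives, so $D Y_{[k],m}$ is a non-zero multiple of $Y_{[k],m-e_1+e_k}$. This function is not zero, by Lemma~\ref{L:graded} and the inequality $\ell+2 \le 2\ell$. We have reached a contradiction.
\end{proof}

\section{Varying the exponents}\label{S:odd}

Suppose now that $\beta \ge 3$ is odd. The function $\rho_k$ involves the exponents $(\beta, \ldots, \beta)$, while $H_k$ involves $(2\beta, \ldots, 2\beta)$. We pass from the first to the second by differentiation. The argument is an integration by parts in the style of \cite{Aom}, arranged like the recursion for Virasoro singular vectors in \cite{BDIZ}. For an odd exponent the last step of the recursion leaves a boundary term, and that term is the function we want.

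\begin{Prop}\label{P:raise}
Suppose that $k \ge 2$, the $p_j$ are positive integer multiples of $\beta$, and $p_1=\beta$. Then $G_\bp$ is of class $C^{\beta+1}$. There is a linear differential operator $\cL$ of order at most $\beta+1$, with rational coefficients that are regular where the $x_j$ are distinct, such that on that set
\[
\cL\, G_\bp = \prod_{j \ge 2} |x_j-x_1|^{p_j} \, G_{\bp+\beta e_1} .
\]
The same is true with any other index in place of $1$.
\end{Prop}

\begin{proof}
By Lemma~\ref{L:limit}(b), the weak derivatives of $G_{\bp,n}$ that have order at most $\beta$ in each variable are locally bounded, uniformly in $n$. A derivative of total order at most $2\beta$ exceeds order $\beta$ in at most one variable. The excess can be moved to the other variables using $\sum_j \partial_j G_{\bp,n} = 0$. As $2\beta \ge \beta+2$, the limit $G_\bp$ is $C^{\beta+1}$.

By translation invariance we may take $x_1=0$. Below, $j$ ranges over $2, \ldots, k$. Put
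\[
\eta = \frac{1}{4n^2}, \qquad y_a = \frac{1}{2n}\cot\frac{\theta_a}{2}, \qquad v_j = \frac{1}{2n}\cot\frac{x_j}{2n} .
\]
In these variables $G_{\bp,n} = \int_{\bR^n} \cW \, dy$, where, for a constant $C_n$ and $2A = \beta(n-1)+2+p$,
\[
\cW = C_n |\Delta(y)|^\beta \prod_a (\eta+y_a^2)^{-A} \prod_{a,j} |y_a-v_j|^{p_j} \prod_j (\eta+v_j^2)^{-np_j/2} .
\]
Introduce the following power series in $z$:
\[
g = \sum_{r \ge 0} g_r z^r := \prod_a (1-zy_a)^{-\lambda}, \qquad \chi(y) := \frac{\eta+y^2}{1-zy}, \qquad \Sigma := \sum_j \frac{p_j}{1-zv_j} .
\]
We have the identity
\begin{equation}\label{E:ward}
\begin{split}
&\lambda \sum_a \partial_{y_a}\big(\chi(y_a)\, g\cW\big) \\
&\quad = \Big[ z(1+\eta z^2)\partial_z^2 + \big(\eta z^2(2+\beta n) + (1+\eta z^2)\Sigma - p\big)\partial_z \\
&\qquad\qquad + \lambda n\eta z(1+\lambda n+\Sigma) - \lambda \sum_j \chi(v_j)\partial_{v_j} \Big] (g\cW).
\end{split}
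\end{equation}
To verify it, put $q(y) = y/(1-zy)$ and $Q_i = \sum_a q(y_a)^i$. Take logarithmic derivatives on the left and collect terms using
\[
\frac{\chi(y)-\chi(y')}{y-y'} = \eta z + (1+\eta z^2)\big(q(y)+q(y')+zq(y)q(y')\big),
\]
\[
\frac{\chi(y)}{1-zy} = \eta + 2\eta z q(y) + (1+\eta z^2) q(y)^2,
\]
\[
\partial_z g = \lambda Q_1 g, \qquad \partial_z^2 g = \lambda(Q_2+\lambda Q_1^2) g,
\]
\[
p_j \chi(v_j) \sum_a \frac{1}{y_a-v_j} = -\chi(v_j)\,\partial_{v_j}\log\cW - np_j q(v_j).
\]

At $z=0$ we have $\Sigma-p=-\beta$. The coefficient of $z^{r-1}$ on the right of \eqref{E:ward} is therefore
\[
r(r-1-\beta)\, g_r \cW + \sum_{r'<r} \mathcal{D}_{r,r'}(g_{r'}\cW).
\]
Here the $\mathcal{D}_{r,r'}$ are operators of order at most one in $v$, and their coefficients are polynomials in $v$ that converge as $n \to \infty$. The coefficient of $z^{r-1}$ on the left is $\lambda \sum_a \partial_{y_a}((\eta+y_a^2) R_a \cW)$, where $R_a$ is a polynomial of degree $r-1$ in which $y_a^{r-1}$ has a positive coefficient independent of $n$.

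Integrate over $y$ for $1 \le r \le \beta+1$. In the angular variables the weight contains $\prod_a |s(\theta_a)|^\beta$, and its product with a polynomial of degree at most $\beta$ in $y$ is Lipschitz on $(0,2\pi)^n$. So all the integrals converge absolutely. For $r \le \beta$ the left side integrates to zero. These equations express $\int g_r \cW \, dy$, successively for $r=1, \ldots, \beta$, as an operator of order at most $r$ applied to $G_{\bp,n}$.

For $r=\beta+1$ the term in $g_r$ drops out of the right side, and the left side leaves boundary terms. As $y_a \to \pm\infty$ we have $y_a^\beta |s(\theta_a)|^\beta \to \pm n^{-\beta}$, because $\beta$ is odd. Since $|d\theta_a/dy_a| = 1/(n(\eta+y_a^2))$, the sum of the boundary terms is a positive constant, independent of $n$, times
\[
n^{-\beta} \prod_j |s(x_j/n)|^{p_j} \, \frac{Z_{n-1}(\bp+\beta e_1; x/n)}{Z_n(p)} .
\]
By Lemma~\ref{L:limit} this converges locally uniformly to $\kappa(p) \prod_j |x_j|^{p_j} G_{\bp+\beta e_1}$. Also $v_j \to 1/x_j$. The required identity therefore holds in the sense of distributions, and hence pointwise because $G_\bp$ is $C^{\beta+1}$.
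\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main} when $\beta$ is odd]
Fix $k \ge 2$ and an open box $J_1 \times \cdots \times J_k \subseteq W_k$. For a function $F$ on the box, consider the set of all arrays
\[
\big(F(y_{1,i_1}, \ldots, y_{k,i_k})\big)_{i_1, \ldots, i_k \in [L]}, \qquad y_{j,i} \in J_j .
\]
Call $F$ \emph{degenerate} if the Zariski closure of this set in $\bC^{L^k}$ has dimension $O(L^{k-1})$ as $L \to \infty$.

A function that omits a variable is degenerate. Sums, products and quotients of degenerate functions are degenerate, and so is a root of a monic polynomial with degenerate coefficients. A partial derivative of a degenerate function, if it exists throughout the box, is degenerate too. Indeed, its arrays are limits of arrays $t(\mathbb{A}-\mathbb{A}')$, where $t$ is a scalar and $\mathbb{A},\mathbb{A}'$ are arrays of $F$. On the other hand, Proposition~\ref{P:H} with $N=kL$ shows that the arrays of $H_k$ are Zariski dense, so $H_k$ is not degenerate on any box.

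Suppose that the $\rho_{|S|}(x_S)$, $|S| \ge 2$, satisfy a non-trivial polynomial identity on $W_N$, and choose one of least degree. Let $S$ be a largest set that occurs in it, and put $k=|S|$. Regard the identity as a polynomial equation for $\rho_k(x_S)$. Its leading coefficient has smaller degree, so it is non-zero at some point of $W_N$. Freeze the variables outside $S$ at that point. Every other function in the identity now omits a variable of $S$, and hence $\rho_k$ is degenerate on a small box. So is $G_{(\beta,\ldots,\beta)}$. Applying Proposition~\ref{P:raise} to each variable in turn shows that $G_{(2\beta,\ldots,2\beta)} = H_k$ is degenerate on the box, a contradiction.
\end{proof}

\section{Kernel formulas}\label{S:kernels}

\begin{proof}[Proof of Corollary~\ref{C:kernel}]
Fix $P$ and $T_1, \ldots, T_r$, and choose $N$ with $\binom{N}{k} > rN^{k-1}$. Evaluate \eqref{E:formula} at $x_S$ for each $k$-element subset $S$ of $[N]$. The resulting $\binom{N}{k}$ numbers are fixed polynomials in at most $rN^{k-1}$ values of the functions $K_i$. They are therefore annihilated by a non-zero polynomial $R$ that depends only on $P$ and $T_1, \ldots, T_r$.

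If $\rho_k$ agrees almost everywhere with \eqref{E:formula}, then $R$ vanishes at $(\rho_k(x_S))_{|S|=k}$ for almost every $x \in W_N$, and for every $x \in W_N$ by continuity. This contradicts Theorem~\ref{T:main} and proves (a).

If (b) fails, the same polynomial $R$ vanishes at $(\rho_{k,n}(x_S))_{|S|=k}$ throughout $W_N \cap (-\pi n,\pi n)^N$ for infinitely many $n$. Letting $n \to \infty$ and using Lemma~\ref{L:limit}(c) gives the same contradiction.
\end{proof}

\begin{Rem}
The proof of (b) applies to any sequence of point processes whose $k$-point correlation functions converge almost everywhere to $\rho_k$. It is essential there that $P$ is fixed. For even $\beta$ each $\rho_{k,n}$ is a trigonometric polynomial, and so it does have a kernel formula if $P$ may grow with $n$. This is why there is no conflict with \cite{SW}.

For non-integer $\beta$, the restriction to orders at least six comes from Lemma~\ref{L:base}, where small braid groups can act through finite groups. We do not know whether Theorem~\ref{T:main} holds with $k_0=2$ for every positive $\beta \notin \{1,2,4\}$.
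\end{Rem}

\end{document}
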